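# One Against Many: The Radial Width of a Single Yat Section

Claude

*Autonomous unpublished manuscript*

## Abstract

Three Yat atoms reproduce any inverse-multiquadric (IMQ) atom. How many IMQ atoms does one Yat atom cost? We study uniform approximation on a fixed ball in dimension $d\ge5$, with no restriction on IMQ centers or coefficients. For a Yat section with a nonzero center inside the ball, error $\delta$ requires at least $\min\{\delta^{-c},1.05^d\}$ atoms of any one bandwidth. When both kernels use the same bandwidth, the optimal width is $(1+L/d)^{\Theta(d)}$, where $L=\log(1/\delta)$, provided $L\le d$ or $L\ge d^3$. Between these ranges, the exponent is determined within a factor $O(\log d)$. Bandwidth sharing causes the separation: with a separate bandwidth for each atom, $O(L)$ atoms suffice in every dimension. The lower bounds convert a harmonic polynomial that vanishes at the centers into a differential operator that annihilates the IMQ expansion but not the Yat section.

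## 1 Introduction

A layer of radial units with one bandwidth is a finite expansion in one reproducing kernel Hilbert space (RKHS). Bouhsine [1] adds a preferred direction to such units by multiplying the IMQ kernel by a squared affine form:

$$
h_\eta(x,v)=\frac1{\|x-v\|^2+\eta},\qquad g(x)=\frac{(w^\top x+b)^2}{\|x-w\|^2+\varepsilon}.
$$

We call $\eta$ the bandwidth of the IMQ atom and $g$ a Yat section.

Theorem 2 of [1] writes each IMQ atom as a combination of three Yat atoms. The comparisons in the opposite direction concern behavior at infinity and, in Theorem 3 of [1], the coefficient budget for a quadratic target. They do not bound the number of IMQ atoms needed on a bounded domain. Such a bound must allow centers to merge or escape to infinity while arbitrarily large coefficients cancel.

We ask three questions. Does the three-atom representation have an approximate converse? If it does not, how large is the loss? Which property of a radial layer is responsible?

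**Contributions.**

1. *One section can cost exponential width.* At error $e^{-d}$, every shared-bandwidth IMQ approximation of $g$ has $e^{\Omega(d)}$ atoms. In fixed dimension, the width at bandwidth $\varepsilon$ is at least $(\log(1/\delta))^{\Omega(d)}$ (Section 2).
2. *The separation is nearly optimal.* An upper bound matches both exponents up to constant factors (Section 3).
3. *Bandwidth sharing is the cause.* Free bandwidths reduce the width to $O(\log(1/\delta))$. The quadratic targets of [1] need at most $3d$ atoms, so they cannot reveal the separation (Section 3).

## 2 What One Section Costs: Width Lower Bounds

**Notation.** Let $B_R\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin. We assume

$$d\ge5,\qquad \varepsilon>0,\qquad b\ge0,\qquad 0<\|w\|<R.$$

Positive constants $c,C,\delta_0$ depend only on $R,\varepsilon,b,\|w\|$. They never depend on $d$, and $c,C$ may change between occurrences. We take $0<\delta\le\delta_0$ and put $L=\log(1/\delta)$.

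An *expansion of width $m$* is a function

$$F=\sum_{j=1}^m a_jh_{\eta_j}(\cdot,v_j),\qquad a_j\in\mathbb R,\quad v_j\in\mathbb R^d,\quad \eta_j>0.$$

Its *error* is $\sup_{B_R}|g-F|$. Let $N(\delta)$ be the least width that attains error at most $\delta$ with every $\eta_j=\varepsilon$.

**Theorem 1 (Exponential width obstruction).** *If an expansion of width $m$ uses $Q$ distinct bandwidths and has error at most $\delta$, then*

$$m^Q\ge\min\{\delta^{-c},\,1.05^d\}.$$

The case $Q=1$ covers every single-kernel IMQ layer, even when its bandwidth is chosen after $g$ and $\delta$. The target is bounded and Lipschitz on $B_R$ with constants independent of $d$.

Theorem 1 saturates once $L$ exceeds a multiple of $d$. A second construction handles higher accuracy.

**Theorem 2 (High-accuracy obstruction).**

$$N(\delta)\ge\left(\frac{cL}{d^2\log L}\right)^{(d-4)/4}.$$

Both theorems also apply on the cube $[-R,R]^d$ used in [1], since it contains $B_R$.

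**The annihilating operator.** A dimension count gives a harmonic polynomial $P$ that vanishes at all centers of $F$. We build an operator $\mathcal L$ from the Laplacian and multiplication by $P$. When an atom is written as a mixture of Gaussians, these two operations become differentiation and polynomial multiplication in the scale variable. The equation $\mathcal LF=0$ then follows from an identity in one variable. This identity is exact, so the coefficients of $F$ play no role. Appendix B gives the proofs.

## 3 What Radial Atoms Achieve: Matching Constructions

**Theorem 3 (Width upper bound).**

$$N(\delta)\le\min\left\{\delta^{-C},\ \bigl(C(1+L/d)\bigr)^d\right\}.$$

In particular, exponential width can be necessary only at exponentially small error.

**Corollary 1 (The width law).** *If $L\le d$ or $L\ge d^3$, then*

$$(1+L/d)^{cd}\le N(\delta)\le(1+L/d)^{Cd}.$$

*For $d<L<d^3$, the same bounds hold with $c/\log d$ in place of $c$.*

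Each of three changes to the problem removes the exponential cost.

**Proposition 1 (Where the obstruction ends).**

1. *With free bandwidths, width $CL$ attains error at most $\delta/2$. One can require $\eta_j\ge\varepsilon$ and $\sum_j|a_j|\le\delta^{-C}$.*
2. *On the sphere $\|x\|=R$, the section $g$ is a uniform limit of width-three expansions of bandwidth $\varepsilon$.*
3. *On any compact set, every quadratic form is a uniform limit of width-$3d$ expansions of bandwidth $\varepsilon$.*

Part 1 is nearly optimal when $L\le d$. Since $Q\le m$, Theorem 1 gives $m\log m\ge cL$. Appendix C proves the results of this section, and Table 1 compares the regimes.

**Table 1.** IMQ width needed for error $\delta$.

| Target | Domain | Bandwidths | Range | Width |
|---|---|---|---|---|
| Yat section | ball | $\varepsilon$ | $L\le d$ | $\delta^{-\Theta(1)}$ |
| Yat section | ball | $\varepsilon$ | $L\ge d^3$ | $L^{\Theta(d)}$ |
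| Yat section | ball | free | $L\le d$ | between $cL/\log L$ and $CL$ |
| Yat section | sphere | $\varepsilon$ | all $\delta$ | at most $3$ |
| Quadratic form | ball or cube | $\varepsilon$ | all $\delta$ | at most $3d$ |

## 4 Conclusion and Discussion

Replacing an IMQ layer by variable-bias Yat atoms multiplies its width by at most three. Replacing one Yat atom by an IMQ layer requires width $e^{\Theta(d)}$ at error $e^{-d}$. The advantage of alignment is therefore present on a fixed ball, and it survives unrestricted coefficients and a learned shared bandwidth. It disappears for inputs of fixed norm.

Several quantitative questions remain open. Corollary 1 loses a factor $\log d$ in the exponent when $d<L<d^3$. In fixed dimension, we locate the exponent of $L$ only between $(d-4)/4$ and $d$. The lower bounds do not cover $d\le4$ or a Yat center outside the open ball.

## References

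[1] T. Bouhsine. Action at a distance: A universal reproducing kernel Hilbert space from polynomial alignment and IMQ distance. arXiv:2605.03262, 2026.

[2] S. Axler, P. Bourdon and W. Ramey. *Harmonic Function Theory*, 2nd ed. Springer, 2001.

[3] J. Park and I. Sandberg. Universal approximation using radial-basis-function networks. *Neural Computation*, 1991.

[4] V. Maiorov. On lower bounds in radial basis approximation. *Advances in Computational Mathematics*, 2005.

[5] T. Hangelbroek and A. Ron. Nonlinear approximation using Gaussian kernels. *Journal of Functional Analysis*, 2010.

[6] D. Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705.

[7] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[8] Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

[9] V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. *Journal of Approximation Theory*, 1993.

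[10] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[11] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.

---

**Appendix guide.** Appendix A states the facts we use about harmonic polynomials and discusses earlier work. Appendix B proves the lower bounds, and Appendix C gives the constructions.

## A Background and Related Work

### A.1 Harmonic polynomials

Give the unit sphere $\mathbb S$ its uniform probability measure. Let $\mathcal H_j(\mathbb R^n)$ be the space of complex homogeneous harmonic polynomials of degree $j$. We use three standard facts [2, Ch. 5].

- **(H1)** A homogeneous polynomial of degree $n$ on $\mathbb R^d$ is a sum of terms $\|y\|^{n-j}H_j$ with $H_j\in\mathcal H_j$, and these terms are orthogonal on $\mathbb S$. The Laplacian of such a term is $[n(n+d-2)-j(j+d-2)]\|y\|^{n-j-2}H_j$.
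- **(H2)** Every $H\in\mathcal H_j$ satisfies $\sup_{\mathbb S}|H|^2\le\dim\mathcal H_j\cdot\|H\|_{L^2(\mathbb S)}^2$.
- **(H3)** For $n\ge3$, $\dim\mathcal H_j(\mathbb R^n)=\frac{2j+n-2}{n-2}\binom{j+n-3}{j}\le\binom{j+n}{j}$.

### A.2 Related work

**Yat and IMQ expansions.** The closest work is [1]. It shows that a Yat section with nonzero center is not a finite IMQ expansion, and its bounded-domain obstruction controls $\sum_j|a_j|$. Our theorems control the width when that sum is unrestricted.

**Radial networks.** One shared bandwidth suffices for universality [3]. Maiorov [4] proves worst-case lower bounds over smoothness classes, and Hangelbroek and Ron [5] obtain nonlinear rates using variable Gaussian widths. Darrow [6] determines sharp Gaussian rates for individual piecewise analytic targets on the line, with multivariate consequences obtained by restriction to lines. His lower bound for exponential sums uses a test that vanishes at the fitted scales and is nonnegative on the target's scales, followed by Jensen's inequality. The polynomial $\varphi$ below plays the same role.

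**Unrestricted weights.** Eldan and Shamir [7] and Zhu and Ren [8] prove exponential lower bounds for sums of ridge functions. A homogeneous polynomial that vanishes on the ridge directions gives a constant-coefficient operator annihilating such a sum [9]. This classical apolarity principle is our starting point. No nonzero constant-coefficient operator annihilates an IMQ atom, and the new ingredient here is a variable-coefficient substitute with controlled order and size.

**Tools for the upper bounds.** We use Maurey's sampling argument [10], Carathéodory's theorem and the Hermite–Walsh interpolation formula [11].

## B What One Section Costs: Proofs

Put $r_0=R-\|w\|$ and $y=(x-w)/r_0$, and rotate so that $w$ points along the first axis. The ball $\|y\|\le1$ lies in $B_R$. Each IMQ atom becomes a multiple of an IMQ atom whose bandwidth is divided by $r_0^2$. We keep the symbols $\varepsilon,\eta$ for the rescaled bandwidths. With $\rho=\|y\|^2$,

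$$
g=g_0+\gamma f,\qquad f(y)=\frac{y_1}{\rho+\varepsilon},\qquad \gamma=\frac{2\|w\|(\|w\|^2+b)}{r_0}>0,
$$

where $g_0$ is even in $y_1$.

### B.1 Reduction to one variable

For $u,a>0$, define

$$
A=-\tfrac14\Delta,\qquad \alpha=\tfrac d2-2,\qquad \omega_a(u)=u^\alpha e^{-a/u},\qquad T=u^2\partial-\alpha u,
$$

where $\partial=d/du$. Direct calculation gives

$$
T\omega_a=a\omega_a,\qquad (T-a)(u^{-i}\omega_a)=-i\,u^{1-i}\omega_a,\qquad u\omega_\varepsilon=\int_\varepsilon^\infty\omega_a\,da.\tag{1}
$$

For $H\in\mathcal H_j(\mathbb R^d)$ and $\omega$ in the span of the functions $u^i\omega_a$ with integer $i\le j$, put

$$
[H,\omega](y)=H(y)\int_0^\infty\omega(u)\,u^{-j-d/2}e^{-\rho/u}\,du.
$$

The substitution $t=1/u$ shows that

$$
[H,u^i\omega_a]=\frac{(j-i)!\,H}{(\rho+a)^{j-i+1}}.\tag{2}
$$

In particular, $h_\eta(\cdot,0)=[1,\omega_\eta]$ and $f=[y_1,u\omega_\varepsilon]$.

**Lemma 1 (Scale calculus).** *We have $A[H,\omega]=[H,\omega']$. If $G$ is homogeneous of degree $i$ and $GH$ is harmonic, then $G\cdot[H,\omega]=[GH,u^i\omega]$.*

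*Proof.* The second identity follows from the definition. For the first, use

$$\tfrac14\Delta\bigl(H\phi(\rho)\bigr)=H\bigl(\rho\phi''+(j+d/2)\phi'\bigr).$$

It shows that $E=Hu^{-j-d/2}e^{-\rho/u}$ satisfies $AE=-\partial_uE$. Differentiate under the integral and integrate by parts. The boundary terms vanish because $\omega E$ decays exponentially as $u\downarrow0$ and is $O(u^{-2})$ at infinity. ∎

**Certificates.** Let $W(X,Y)$ be a real linear combination of words in two noncommuting letters. Suppose each word contains $Y$ exactly $D\ge1$ times and $X$ at most $S$ times. For a polynomial $p(u)$, the operator $W(\partial,p)$ is obtained by substituting differentiation for $X$ and multiplication by $p$ for $Y$.

Fix bandwidths $\eta_1,\dots,\eta_Q$ and integers $1\le r\le k$, and take $S\ge kD$. We call $W$ a *$(k,r)$-certificate* if it has the following two properties.

- **(a)** $W(\partial,p)\omega_{\eta_i}=0$ for each $i$ and every complex polynomial $p$ of degree at most $k$ that is divisible by $u^r$.
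- **(b)** $W(\partial,u^k)=u^M\varphi(T)$ for an integer $0\le M\le kD$, where $\varphi(a)=\prod_i(a-\eta_i)^q$ and $q$ is even.

Write $K=kD+1-M$.

A nonzero homogeneous polynomial $P$ of degree $k$ is *admissible* for $W$ in either of two cases:

- $D=1$, and $P$ is harmonic and independent of $y_1$.
- $P$ is a polynomial in the complex variables $y_{2j}+\mathrm i\,y_{2j+1}$, $1\le j\le\lfloor(d-1)/2\rfloor$.

All polynomials in these complex variables are harmonic. We say that $P$ *vanishes to order $r$* at $v$ if its Taylor components of degree less than $r$ at $v$ are zero.

**Lemma 2 (Exact annihilation).** *Let $W$ be a $(k,r)$-certificate for the bandwidths of $F$. Suppose an admissible $P$ vanishes to order $r$ at every center of $F$. Then $\mathcal L=W(A,P)$ satisfies*

$$
\mathcal LF=0,\qquad \mathcal Lf=y_1P^D\psi(\rho),\qquad \psi(\rho)=K!\int_\varepsilon^\infty\frac{\varphi(a)}{(\rho+a)^{K+1}}\,da.
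$$

*Proof.* *The atoms.* Fix an atom with center $v$ and bandwidth $\eta$. Expand $P(v+y)=\sum_{i=r}^kH_i(y)$ into homogeneous parts. By admissibility, every product of at most $D$ of these parts is harmonic.

For $\mathbf i=(i_1,\dots,i_D)$, let $W_{\mathbf i}$ be obtained from $W$ by substituting $\partial$ for $X$ and $u^{i_n}$ for the $n$th occurrence of $Y$ in each word. Repeated use of Lemma 1 gives

$$
\bigl(\mathcal Lh_\eta(\cdot,v)\bigr)(v+y)=\sum_j\int_0^\infty\Bigl\{\sum_{i_1+\dots+i_D=j}H_{i_1}(y)\cdots H_{i_D}(y)\,W_{\mathbf i}\omega_\eta\Bigr\}u^{-j-d/2}e^{-\rho/u}\,du.
$$

For fixed $y$, the expression in braces is the coefficient of $\sigma^j$ in $W(\partial,p_\sigma)\omega_\eta$, where $p_\sigma(u)=\sum_iH_i(y)\sigma^iu^i$. By (a), this function is zero for every $\sigma$.

*The target.* Since $P$ is independent of $y_1$, the polynomials $y_1P^n$ are harmonic for $0\le n\le D$. Lemma 1 and (b) give

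$$\mathcal Lf=[y_1P^D,\,u^M\varphi(T)(u\omega_\varepsilon)].$$

By (1), $\varphi(T)(u\omega_\varepsilon)=\int_\varepsilon^\infty\varphi(a)\omega_a\,da$. Since $\varphi\ge0$, Tonelli's theorem and (2) give the stated formula. ∎

### B.2 From annihilation to an error bound

Set

$$\lambda=13S(S+d),\qquad \theta=\frac{S}{S+d}.$$

Let $|W|$ be the sum of the absolute values of the coefficients of $W$, where a word with $j$ letters $X$ is weighted by $\lambda^j$. This norm is submultiplicative.

**Lemma 3 (Testing inequality).** *Under the hypotheses of Lemma 2, the error of $F$ is at least*

$$(c\theta)^{4S}\,\frac{K!\,\varphi(-1)}{|W|}.$$

*The constant does not depend on $Q$ or on the bandwidths $\eta_i$.*

*Proof.* Normalize $\sup_{\mathbb S}|P|=1$. Let $\mu$ be the uniform probability measure on the unit ball, and put

$$\chi=y_1\overline P^{\,D}(1-\rho)^{2S}.$$

Let $\mathcal L^{\mathsf t}$ be obtained from $\mathcal L$ by reversing every word. The factor $(1-\rho)^{2S}$ permits $S$ applications of Green's identity without boundary terms. Since $\chi$ is odd in $y_1$ and $\mathcal Lg_0$ is even, Lemma 2 gives

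$$
\int(\mathcal L^{\mathsf t}\chi)(g-F)\,d\mu=\gamma\int|y_1P^D|^2(1-\rho)^{2S}\psi(\rho)\,d\mu.\tag{3}
$$

*Step 1: the test function.* For a polynomial $\phi$ with homogeneous parts $\phi_n$, define $\|\phi\|_*=\sum_n\|\phi_n\|_{L^2(\mathbb S)}$. This norm dominates the $L^1(\mu)$ norm, multiplication by $P$ does not increase it, and $\|\chi\|_*\le4^S$.

Every polynomial arising in the evaluation of $\mathcal L^{\mathsf t}\chi$ has degree at most $1+2kD+4S\le7S$. By (H1), the norm of $A$ on these polynomials is at most $7S(7S+d)/4\le\lambda$. Hence

$$\|\mathcal L^{\mathsf t}\chi\|_{L^1(\mu)}\le4^S|W|.$$

*Step 2: the scale integral.* The function

$$\eta\mapsto\int_\varepsilon^{\varepsilon+1}\log|a-\eta|\,da-\log(1+\eta)$$

is continuous on $[0,\infty)$ and tends to zero at infinity, so it is bounded below. Jensen's inequality therefore gives $\int_\varepsilon^{\varepsilon+1}\varphi\ge c^{\deg\varphi}\varphi(-1)$. Comparing orders in (b) shows that $\deg\varphi\le S$, and we also have $K\le S+1$. Thus

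$$\psi(\rho)\ge c^SK!\,\varphi(-1)\qquad(0\le\rho\le1).$$

*Step 3: the spatial integral.* The harmonic polynomial $y_1P^D$ has degree $kD+1\le2S$. Taking $y_1=2^{-1/2}$ shows that its maximum modulus on $\mathbb S$ is at least $2^{-S}$. By (H2) and (H3),

$$\|y_1P^D\|_{L^2(\mathbb S)}^2\ge4^{-S}\binom{2S+d}{2S}^{-1}\ge(c\theta)^{2S}.$$

In polar coordinates, the remaining factor is

$$
\frac d2\int_0^1\rho^{d/2+kD}(1-\rho)^{2S}\,d\rho\ge\frac d2\cdot\frac{(2S)!}{(d+4S)^{2S+1}}\ge(c\theta)^{2S}.
$$

Substituting these estimates into (3) proves the lemma. ∎

In both constructions below, write $Y_0=Y$ and $Y_{i+1}=XY_i-Y_iX$. Then $Y_i(\partial,p)$ is multiplication by $p^{(i)}$, and $|Y_i|\le(2\lambda)^i$.

### B.3 A linear certificate and the proof of Theorem 1

**Proposition 2.** *Let $s,Q\ge1$ be integers. If $F$ uses at most $Q$ bandwidths and has width*

$$m\le\Bigl(1+\frac{d-4}{4sQ}\Bigr)^s,$$

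*then its error is at least $\bigl(c\,sQ/(sQ+d)\bigr)^{20sQ}$.*

*Proof.* List the bandwidths as $\eta_1,\dots,\eta_Q$, with repetitions if necessary. Put

$$k=4sQ,\qquad r=k-s+1,\qquad \varphi(a)=\prod_{i=1}^Q(a-\eta_i)^{2s}.$$

*Step 1: construction.* We have

$$
(T-\eta)\,u^i\partial^j=u^{i+2}\partial^{j+1}+(i-\alpha)u^{i+1}\partial^j-\eta\,u^i\partial^j.\tag{4}
$$

Since $\deg\varphi=k/2$, it follows that $\varphi(T)=\sum\gamma_{ij}u^i\partial^j$ with $2j\le i\le k$. Define

$$W=\sum_{i,j}\gamma_{ij}\frac{i!}{k!}\,Y_{k-i}X^j.$$

Then $D=1$, we may take $S=k$, and $W(\partial,u^k)=\varphi(T)$. This is (b), with $M=0$ and $K=k+1$.

*Step 2: annihilation.* Because $W$ is linear in $Y$,

$$W(\partial,p')=\partial\,W(\partial,p)-W(\partial,p)\,\partial.$$

Consequently $W(\partial,u^{k-n})$ is a linear combination of the operators $\partial^{n-j}\varphi(T)\partial^j$ with $0\le j\le n$.

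Let $\eta$ be one of the bandwidths. The function $\partial^j\omega_\eta$ is $\omega_\eta$ times a polynomial of degree at most $2j$ in $1/u$. By (1), it is annihilated by $(T-\eta)^{2s}$ when $j<s$, and hence by $\varphi(T)$. Thus $W(\partial,u^{k-n})\omega_\eta=0$ for $0\le n<s$, which proves (a).

*Step 3: size.* Let $U=k/(2\lambda)$. By (4), each factor $T-\eta$ multiplies the weighted coefficient sum $\sum|\gamma_{ij}|U^i\lambda^j$ by at most

$$U^2\lambda+(k+d)U+\eta\le1+\eta.$$

Using $i!\le k^i$, we obtain

$$|W|\le\frac{(2\lambda)^k}{k!}\sum_{i,j}|\gamma_{ij}|U^i\lambda^j\le\frac{(2\lambda)^k}{k!}\,\varphi(-1).$$

*Step 4: choice of $P$.* Work in the variables $y_2,\dots,y_d$. For $P\in\mathcal H_k(\mathbb R^{d-1})$, the Taylor component of degree $k-s$ at a center belongs to $\mathcal H_{k-s}(\mathbb R^{d-1})$. If it is zero, Euler's identity applied to the derivatives of $P$ shows that all lower components are zero too. By (H3),

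$$
\frac{\dim\mathcal H_k(\mathbb R^{d-1})}{\dim\mathcal H_{k-s}(\mathbb R^{d-1})}>\prod_{j=k-s+1}^k\frac{j+d-4}{j}\ge\Bigl(1+\frac{d-4}{k}\Bigr)^s\ge m.
$$

Some nonzero $P$ therefore vanishes to order $r$ at every center. Lemma 3 bounds the error below by

$$(c\theta)^{4k}\frac{(k!)^2}{(26k(k+d))^k}\ge(c'\theta)^{5k}.$$

Finally, $\theta=k/(k+d)\ge sQ/(sQ+d)$. ∎

**Proof of Theorem 1.** In the original coordinates, we may restrict $g$ and $F$ to any linear subspace that contains $w$ and all centers. Their form and the parameters $R,\varepsilon,b,\|w\|$ are preserved. Hence Proposition 2 may be applied in any dimension $d'$ with $\max\{5,m+1\}\le d'\le d$.

For $m\le1$, take $d'=5$ and $s=Q=1$. The error is then at least a positive constant, which we choose $\delta_0$ to exclude. It remains to assume $m\ge2$ and $m^Q\le1.05^d$, and to show that the error is at least $m^{-CQ}$.

The function $\Gamma(s)=\bigl(1+\frac{d-4}{4sQ}\bigr)^s$ increases on $s>0$. Since $d-4\ge d/5$, we have $\Gamma(d/Q)\ge1.05^{d/Q}\ge m$.

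*Case 1: $\Gamma(1)\ge m$.* Take $d'=4Q(m-1)+4\le d$ and $s=1$. Proposition 2 gives error at least $(c/(5m))^{20Q}\ge m^{-CQ}$.

*Case 2: $\Gamma(1)<m$.* Let $s\ge2$ be the least integer with $\Gamma(s)\ge m$, and put $z=d/(sQ)$. Then $s-1<d/Q$, so $z\ge1/2$. Minimality gives

$$m>\Gamma(s-1)\ge(1+z/20)^{s/2}.$$

For $z\ge1/2$ we have $(1+z)/c\le(1+z/20)^C$. Proposition 2 therefore gives error at least

$$\Bigl(\frac c{1+z}\Bigr)^{20sQ}\ge m^{-40CQ}.\qquad∎$$

### B.4 A determinant certificate and the proof of Theorem 2

The linear certificate needs zeros of high order. The next one needs only simple zeros, at the cost of a higher degree in $P$.

**Lemma 4.** *For the single bandwidth $\varepsilon$ and every $k\ge1$, there is a $(k,1)$-certificate with $S\le11k^2$ and $|W|\le(k+d)^{Ck^2}$.*

*Proof.* For $e\in\{0,1\}$ let $\Psi_e=u^{-e}\omega_\varepsilon$. Then $\Psi_e^{(j)}=B_{j,e}(1/u)\,\omega_\varepsilon$, where

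$$
B_{0,e}=t^e,\qquad B_{j+1,e}=-t^2B_{j,e}'+(\alpha t+\varepsilon t^2)B_{j,e}.\tag{5}
$$

The polynomial $B_{j,e}$ has degree $2j+e$ and leading coefficient $\varepsilon^j$.

*Step 1: construction.* For indeterminates $\zeta_0,\dots,\zeta_k$, put

$$\pi(t)=\sum_{i=0}^k\frac{(-1)^i}{i!}\,\zeta_i\,t^{k-i}.$$

Consider the linear system

$$
\sum_{j=0}^{2k}\ell_jB_{j,e}=\pi Z_e,\qquad \deg Z_e\le3k+e,\qquad e=0,1.\tag{6}
$$

It has $8k+3$ scalar equations and $8k+4$ unknowns, namely the $\ell_j$ and the coefficients of $Z_0,Z_1$. Choose the solution given by the signed maximal minors. Each $\ell_j(\zeta)$ is then a homogeneous polynomial of degree $D=6k+3$, the number of $Z$-columns. Ordering the factors of each monomial arbitrarily, set

$$W_0=\sum_{j=0}^{2k}\ell_j(Y_0,\dots,Y_k)X^j.$$

We may take $S=kD+2k\le11k^2$.

*Step 2: annihilation.* When $\zeta_i=p^{(i)}(u)$, Taylor's formula gives $\pi(t)=t^kp(u-1/t)$. Suppose $p(\xi)=0$ for a real $\xi<u$. Evaluating (6) at $t=1/(u-\xi)$ shows that

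$$W_0(\partial,p)\,\Psi_e(u-\xi)=0.\tag{7}$$

The case $\xi=0$, $e=0$ is property (a).

*Step 3: the operator at $p=u^k$.* Apply (7) to $p=\prod_{i=0}^{k-1}(u+i\nu)$, take divided differences, and let $\nu\downarrow0$. It follows that $W_0(\partial,u^k)$ annihilates $\Psi_e^{(i)}$ for $i<k$ and $e=0,1$.

The corresponding polynomials $B_{i,e}$ have degrees $0,1,\dots,2k-1$. These $2k$ functions therefore span the same space as $u^{-j}\omega_\varepsilon$, $0\le j<2k$. By (1), that space is the kernel of $(T-\varepsilon)^{2k}$, an operator with leading coefficient $u^{4k}$. An operator of order less than $2k$ that annihilates this space is zero. Hence

$$W_0(\partial,u^k)=\ell_{2k}\,u^{-4k}(T-\varepsilon)^{2k}.\tag{8}$$

*Step 4: the leading coefficient.* For $p=u^k$ we have $\pi=u^k(t-t_0)^k$, where $t_0=1/u$. Express (6) and the $Z_e$ in powers of $t-t_0$. These changes of basis have determinant one. Each $Z$-column becomes $\pm u^k$ times a coordinate vector, so

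$$
\ell_{2k}=\pm u^{kD}J,\qquad J=\det\Bigl[\tfrac1{i!}B_{j,e}^{(i)}(t_0)\Bigr]_{(i,e),\,j},
$$

where $0\le i<k$, $e\in\{0,1\}$ and $0\le j<2k$.

To find $J$, compute the Wronskian of the functions $\Psi_e^{(i)}$ in two ways. Its entries are

$$\Psi_e^{(i+j)}=\partial^i\bigl(B_{j,e}(1/u)\,\omega_\varepsilon\bigr).$$

The right side equals $\omega_\varepsilon(-t_0^2)^iB_{j,e}^{(i)}(t_0)$ plus a combination of lower derivatives of $B_{j,e}$, with coefficients independent of $j$. The Wronskian is therefore

$$\pm\,\omega_\varepsilon^{2k}\,t_0^{2k(k-1)}\Bigl(\prod_{i<k}i!\Bigr)^2J.$$

Alternatively, replace the $B_{i,e}$ by their leading monomials, which is a unit triangular change of basis. Changing variable from $u$ to $t$ then gives the value

$$\pm\,\omega_\varepsilon^{2k}\,\varepsilon^{k(k-1)}\,t_0^{2k(2k-1)}\prod_{j<2k}j!.$$

Comparing the two expressions yields

$$
J=\pm\kappa\,u^{-2k^2},\qquad \kappa=\varepsilon^{k(k-1)}\frac{\prod_{j<2k}j!}{\prod_{i<k}(i!)^2}\ge\varepsilon^{k(k-1)}.
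$$

By (8), $W=\pm W_0/\kappa$ satisfies (b) with $q=2k$ and $M=kD-2k^2-4k=4k^2-k$.

*Step 5: size.* Measure polynomials in $\zeta$ by their absolute coefficient sum, giving $\zeta_i$ the weight $(2\lambda)^i$. In this norm, a determinant is bounded by the product of its column sums. By (5), each $B$-column of (6) has sum at most $2(4k+1+d+\varepsilon)^{2k}$. Each $Z$-column has sum at most $3(2\lambda)^k$. There are $O(k)$ columns, and $\lambda\le(k+d)^C$. Together with the lower bound on $\kappa$, this gives $|W|\le(k+d)^{Ck^2}$. ∎

**Proof of Theorem 2.** Put $n=\lfloor(d-1)/2\rfloor$. If $m<\binom{k+n-1}{n-1}$, some nonzero homogeneous polynomial of degree $k$ in the $n$ complex variables vanishes at all $m$ centers. Lemmas 3 and 4 then bound the error below by $(k+d)^{-Ck^2}$.

The theorem is trivial if $cL\le d^2\log L$. Otherwise take $k=\lceil\sqrt{cL/\log L}\,\rceil\ge d$. For small enough $c$ we have $k+d\le L$ and $Ck^2\log(k+d)<L$, so the preceding bound exceeds $\delta$. Therefore

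$$
N(\delta)\ge\binom{k+n-1}{n-1}\ge(k/d)^{n-1}\ge(k/d)^{(d-4)/2}\ge\left(\frac{cL}{d^2\log L}\right)^{(d-4)/4}.\qquad∎
$$

## C What Radial Atoms Achieve: Proofs

We return to the original coordinates.

### C.1 Proof of Proposition 1

*Part 1: reduction to one variable.* Put

$$\tau=\|x-w\|^2+\varepsilon,\qquad \xi=w^\top x+b,\qquad \Phi(z)=z\log z.$$

Since $g=\xi^2\Phi''(\tau)$, we have, uniformly on $B_R$,

$$
g=\frac{\Phi(\tau+\delta\xi)-2\Phi(\tau)+\Phi(\tau-\delta\xi)}{\delta^2}+O(\delta^2).\tag{9}
$$

For small $\delta$, all three arguments lie in $I=[\varepsilon/2,\,4R^2+2\varepsilon]$.

*Part 1: rational approximation.* Let $z_0$ be the midpoint of $I$ and $r_1$ its half-length. Fix $r_2\in(r_1,z_0)$, and choose $\beta\ge1$ so that $\vartheta=(r_1/r_2)(1+2z_0/\beta)<1$. With $\beta_j=\beta(1+j/n)$, define

$$
\Pi(z)=\prod_{j=1}^n\frac{z-z_0}{z+\beta_j},\qquad
\mathcal R(t)=\frac1{2\pi\mathrm i}\oint_{|z-z_0|=r_2}\frac{\Phi(z)}{z-t}\Bigl(1-\frac{\Pi(t)}{\Pi(z)}\Bigr)dz.
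$$

For $t\in I$ and $z$ on the contour, $|\Pi(t)/\Pi(z)|\le\vartheta^n$. Cauchy's formula gives $|\Phi-\mathcal R|\le C\vartheta^n$ on $I$.

As a function of $t$, the integrand is rational, vanishes at infinity, and has only simple poles at the points $-\beta_j$. Hence $\mathcal R(t)=\sum_jc_j/(t+\beta_j)$, and the $c_j$ are real by symmetry. We have $|\Pi|\ge c^n$ on the contour and

$$\prod_{i\ne j}|\beta_i-\beta_j|=(\beta/n)^{n-1}(j-1)!\,(n-j)!\ge c^n.$$

Taking residues therefore gives $\sum_j|c_j|\le C^n$.

Choose $n=O(L)$ so that $|\Phi-\mathcal R|\le\delta^3/16$ on $I$, and replace $\Phi$ by $\mathcal R$ in (9). The resulting error is at most $\delta/2$. Completing the square shows that each of the $3n$ terms is a multiple of an IMQ atom with bandwidth $\varepsilon+\beta_j+O(\delta)\ge\varepsilon$. The absolute coefficients sum to at most $4C^n\delta^{-2}\le\delta^{-C'}$.

*Parts 2 and 3.* For a unit vector $e$, as $s\to0$,

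$$
s^{-2}h_\varepsilon(x,e/s)=1+2s\,e^\top x+s^2\bigl(4(e^\top x)^2-\|x\|^2-\varepsilon\bigr)+O(s^3),
$$

uniformly on compact sets. Take linear combinations of this identity at $s,2s,3s$. Every affine function of $e^\top x$ is then a limit of width-two expansions, and $4(e^\top x)^2-\|x\|^2$ is a limit of width-three expansions.

On $\|x\|=R$ we have $\xi=(\sigma-\tau)/2$, where $\sigma=R^2+\|w\|^2+\varepsilon+2b$. Thus

$$g=\frac{\sigma^2}{4}h_\varepsilon(\cdot,w)+\frac{\tau-2\sigma}{4}.$$

On this sphere the last term is affine in $w^\top x$, which proves part 2.

For part 3, diagonalize the quadratic form in an orthonormal basis. The $d$ functions $4x_i^2-\|x\|^2$ span all diagonal forms, because $4I-\mathbf1\mathbf1^\top$ is invertible for $d\ne4$. ∎

### C.2 Passing to one bandwidth

**Lemma 5.** *For $\eta\ge\varepsilon$, each atom $h_\eta(\cdot,v)$ is a uniform limit on $B_R$ of bandwidth-$\varepsilon$ expansions with $\sum_j|a_j|\le1$.*

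*Proof.* For a finite signed measure $\nu$ on $B_R$, put $V(v,\eta)=\int h_\eta(x,v)\,d\nu(x)$. Differentiation gives the elliptic equation

$$\Delta_vV+4\eta\,\partial_\eta^2V+(8-2d)\,\partial_\eta V=0.$$

The function $V$ tends to zero at infinity in the half-space $\eta\ge\varepsilon$. The maximum principle gives $|V(v,\eta)|\le\sup_{v'}|V(v',\varepsilon)|$. No continuous linear functional on $C(B_R)$ therefore separates $h_\eta(\cdot,v)$ from the closed absolutely convex hull of the bandwidth-$\varepsilon$ atoms. The Hahn–Banach theorem completes the proof. ∎

### C.3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Proposition 1(1) and Lemma 5 give a finite bandwidth-$\varepsilon$ expansion $F_0$ with error at most $3\delta/4$ and absolute coefficient sum $\Lambda\le\delta^{-C}$. Thus $F_0/\Lambda$ is a convex combination of signed atoms. We reduce its width in two ways.

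*Sampling.* Draw $m$ signed atoms independently according to these convex weights, and let $F$ be $\Lambda$ times their average. In the IMQ RKHS, each atom has norm $\varepsilon^{-1/2}$, and $\|\cdot\|_\infty\le\varepsilon^{-1/2}\|\cdot\|_{\mathcal H}$. Since $\mathbb E\|F-F_0\|_{\mathcal H}^2\le\Lambda^2/(\varepsilon m)$, some sample satisfies

$$\|F-F_0\|_\infty\le\frac{\Lambda}{\varepsilon\sqrt m}.$$

This proves $N(\delta)\le\delta^{-C}$.

*Polynomial matching.* Put $M_v=(\|v\|+R)^2+\varepsilon$. On $B_R$, the ratio $(\|x-v\|^2+\varepsilon)/M_v$ lies in $[c,1]$, uniformly in $v$. Truncate the geometric series

$$h_\varepsilon(x,v)=\frac1{M_v}\sum_{j\ge0}\Bigl(1-\frac{\|x-v\|^2+\varepsilon}{M_v}\Bigr)^j$$

at an index $n=O(L)$. This gives a polynomial $p_v$ of degree at most $2n$ that is within $\delta/(8\Lambda)$ of the atom on $B_R$.

Replace each atom of $F_0$ by its polynomial. By Carathéodory's theorem, the resulting polynomial is a combination of at most $\binom{d+2n}{d}+1$ of the $p_v$, with absolute coefficient sum at most $\Lambda$. Replace these polynomials by their atoms. The two replacements add at most $\delta/4$ to the error, so

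$$N(\delta)\le\binom{d+2n}{d}+1\le\bigl(C(1+L/d)\bigr)^d.\qquad∎$$

**Proof of Corollary 1.** For $L\le d$, the quantity $d\log(1+L/d)$ lies between $L\log2$ and $L$. Theorems 1 and 3 give $cL\le\log N(\delta)\le CL$, as required.

For $L>d$, the second bound of Theorem 3 gives $\log N(\delta)\le Cd\log(1+L/d)$. If $d<L<d^3$, Theorem 1 gives $\log N(\delta)\ge cd$, while $\log(1+L/d)\le C\log d$.

If $L\ge d^3$, then $cL/(d^2\log L)\ge L^{1/4}$ once $\delta_0$ is small enough. Since $(d-4)/4\ge d/20$, Theorem 2 gives

$$\log N(\delta)\ge\frac d{80}\log L\ge\frac d{80}\log(1+L/d).\qquad∎$$
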